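# Directional Stability at Singular Points: A Sharp Index Condition for Continuous Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric constraint systems $F(\sigma,x)\in Q$, where $x$ ranges over a normed space, $Q$ is an arbitrary closed convex subset of $\mathbf R^l$, and $F$ is twice continuously differentiable in $x$. The directional stability theorem of Arutyunov and Izmailov bounds the distance to the feasible set when the residual points along a direction that is regular to first order. We attach an index to every direction. It is computed at the base point and equals $+\infty$ for regular directions. If the index is nonnegative, we determine the distance to the feasible set up to constant factors, at all nearby points whose residual is close to that direction. This distance is at most of the order of the square root of the residual. If the index is at least $k$, then feasible points realizing the distance up to a constant can be selected continuously over every continuous family of such data of dimension at most $k$. The threshold is exact: if the index is less than $k$, continuous selection with a uniform square-root estimate fails for $k$-dimensional families of arbitrarily small quadratic perturbations.

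*Key words:* directional stability; singular solution; index of a quadratic form; continuous selection; cone reducibility; feasible arc

*MSC2020 subject classification:* Primary: 49K40, 49J53; secondary: 90C31, 54C65

---

## 1. Introduction

Let $X$ be a normed space, not necessarily complete, let $\Sigma$ be a topological space of parameters, and let $Q$ be a closed convex subset of the Euclidean space $Y=\mathbf R^l$. Given $F\colon\Sigma\times X\to Y$, put
$$D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\},$$
and fix $\bar x\in D(\bar\sigma)$. We write $\bar q=F(\bar\sigma,\bar x)$ and $\bar A=F_x(\bar\sigma,\bar x)$. For a direction $\bar y\in Y$, let $K_\delta$ be the cone generated by the closed ball $\mathbf B_\delta(\bar y)$.

The directional stability theorem of Arutyunov and Izmailov [6, Theorem 4.1] starts from the condition
$$\bar y\in\operatorname{int}(\bar q+\operatorname{im}\bar A-Q). \tag{1}$$
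Under first-order smoothness assumptions, it provides $\delta>0$ such that
$$\operatorname{dist}(x,D(\sigma))=O(\|F(\sigma,x)-q\|) \tag{2}$$
for all $(\sigma,x,q)\in\Sigma\times X\times Q$ near $(\bar\sigma,\bar x,\bar q)$ with $q-F(\sigma,x)\in K_\delta$. The case $\bar y=0$ is Robinson's stability theorem [20]. By separation, a positive multiple of $\bar y$ satisfies (1) exactly when the set of singular multipliers
$$\Lambda(\bar y)=\{\lambda\in N_Q(\bar q)\mid \|\lambda\|=1,\ \bar A^*\lambda=0,\ \langle\lambda,\bar y\rangle\le0\}$$
is empty. This is also necessary for (2) if the right-hand side can be perturbed freely [6, Proposition 5.1]. In particular, the theorem applies in no direction at a singular solution of a system of equations.

Here we allow $\Lambda(\bar y)$ to be nonempty, under the following hypothesis.

**(H)** Near $(\bar\sigma,\bar x)$, the mapping $F$ is twice Fréchet differentiable in $x$, and $F$, $F_x$, $F_{xx}$ are continuous.

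Put $\bar B=F_{xx}(\bar\sigma,\bar x)$. Let $\pi$ be the metric projection onto $Q$, and let $\partial_B\pi(p)$ be the set of limits of Jacobians $\pi'(p_j)$ along points of differentiability $p_j\to p$. For a linear mapping $A$ and a symmetric bilinear mapping $B$ from $X$ to $Y$, a vector $\lambda\in Y$, and a symmetric operator $W$ on $Y$, define a quadratic form on $X\times Y$ by
$$H_{A,B,\lambda,W}(h,u)=\langle\lambda,B[h,h]\rangle-\|Ah\|^2+2\langle u,Ah\rangle-\langle Wu,u\rangle .$$
The index $\operatorname{ind}$ of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We call
$$\iota(\bar y)=\inf\{\operatorname{ind}H_{\bar A,\bar B,\lambda,W}\mid\lambda\in\Lambda(\bar y),\ W\in\partial_B\pi(\bar q+\lambda)\}-l \tag{3}$$
the *directional index*. Under (1) it equals $+\infty$.

Our main results, Theorems 4.1 and 5.1, assume (H) and concern pairs $(\sigma,x)$ near $(\bar\sigma,\bar x)$ such that
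$$F(\sigma,x)\in Q-K_\delta \tag{4}$$
for a small $\delta>0$. They can be summarized as follows.

- If $\iota(\bar y)\ge0$, then $\operatorname{dist}(x,D(\sigma))$ is bounded above and below by constant multiples of
$$\mathcal R(\sigma,x)=\inf_{\xi\in X}\Big(\|\xi\|+\operatorname{dist}\big(F(\sigma,x)+F_x(\sigma,x)\xi,\,Q\big)^{1/2}\Big). \tag{5}$$
This quantity never exceeds $\operatorname{dist}(F(\sigma,x),Q)^{1/2}$, and under (1) the upper bound gives (2).
- If $\iota(\bar y)\ge k\ge0$, a feasible point satisfying the upper bound can be selected continuously over any continuous family of such pairs indexed by a metric space of dimension at most $k$.
- If $\iota(\bar y)<k$, the selection property fails for the family of all quadratic perturbations of $F(\bar\sigma,\cdot)$, even with the square-root bound in place of $\mathcal R$.

Thus, when $\iota(\bar y)$ is finite and nonnegative, it is exactly the largest dimension of families over which the system is stably and continuously solvable in the direction $\bar y$.

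The first-order theory of [6] was extended to Banach spaces, with inclusion (4), by Arutyunov, Avakov, and Izmailov [5]. Ngai and Théra [18] and Ngai, Tron, and Théra [19] gave slope and coderivative criteria for directional regularity of multifunctions, at linear and Hölder rates. Covering results at singular points based on 2-regularity and its relatives are due to Arutyunov and Izmailov [7], Izmailov and Jelitte [15], and Roubal [21], among others. These concern solutions near a fixed base point, whereas $x$ varies in our estimates.

The closest earlier work uses index conditions. For $Q=\{0\}$ and $\bar y=0$, the inequality $\iota(0)\ge0$ is the sufficient condition for openness in Agrachev and Sachkov [3, Chapter 20]. In that case the square-root estimate is known; see Agrachev and Lee [1] and Lazrag, Rifford, and Ruggiero [16, Theorem 2.6]. Square-root metric regularity and related stability theorems for smooth mappings are studied by Arutyunov and Karamzin [8]. Index bounds obtained by penalization are central to Arutyunov's theory of abnormal problems [4], and Arutyunov and Pereira [9] give necessary optimality conditions for abnormal problems that account for the curvature of a constraint set. For systems of quadratic inequalities, the link between indices and the topology of the solution set is developed by Agrachev and Lerario [2].

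To our knowledge, the criterion (3) for an arbitrary convex set and direction is new, as are the selection theorem and its converse for each $k$. Two restrictions should be kept in mind. As in [6], the space $Y$ is finite dimensional. Unlike [6], we need second derivatives.

Section 2 collects four lemmas. Section 3 constructs continuous solutions, Section 4 derives the main estimate, and Section 5 proves the converse. In Section 6 we compute the index for cone reducible sets, and in Section 7 we obtain implicit functions and feasible arcs without directional regularity.

We write $N_Q(q)$ for the normal cone and $R_Q(q)=\operatorname{cone}(Q-q)$ for the radial cone. The Moore–Penrose inverse of $W$ is $W^\dagger$, and inequalities between symmetric operators refer to their quadratic forms. Linear and bilinear mappings are continuous. For a metric space $T$, $\dim T$ is its covering dimension [12]. The letter $k$ always denotes a nonnegative integer.

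## 2. Auxiliary lemmas

The first lemma records standard properties of the projection. Note that $\partial_B\pi$ is bounded and has a closed graph.

**Lemma 2.1.** *Let $q\in Q$, $\lambda\in N_Q(q)$, and $V\in\partial_B\pi(q+\lambda)$.*

(i) *The operator $V$ is symmetric, $0\le V\le I$, and $V\lambda=0$.*

(ii) *For each $\rho>0$, the operator $W=V(V+\rho^{-1}(I-V))^{-1}$ belongs to $\partial_B\pi(q+\lambda/\rho)$. If $V=\pi'(q+\lambda)$, then $W=\pi'(q+\lambda/\rho)$.*

(iii) *If $V=\pi'(q+\lambda)$, then for $v\in Q-q$ and $u\in Y$,*
$$2\langle\lambda,v\rangle\le\|v\|^2-2\langle u,v\rangle+\langle Vu,u\rangle+o(\|u\|^2), \tag{6}$$
*with a remainder independent of $v$.*

*Proof.* The mapping $\pi$ is monotone, nonexpansive, and constant on normal rays, and $I-\pi$ is the gradient of $\frac12\operatorname{dist}^2(\cdot,Q)$. This gives (i) at points of differentiability, and then in the limit.

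The mapping $J=\pi+\rho^{-1}(I-\pi)$ has the Lipschitz inverse $\pi+\rho(I-\pi)$, and $\pi=\pi\circ J^{-1}$. If $\pi$ is differentiable at $p$, then $J'(p)$ is invertible by (i). Hence $\pi$ is differentiable at $J(p)$, with derivative $\pi'(p)J'(p)^{-1}$. Passing to the limit proves (ii).

For (iii), compare the expansion
$$\operatorname{dist}^2(q+\lambda+u,Q)=\|\lambda\|^2+2\langle\lambda,u\rangle+\langle(I-V)u,u\rangle+o(\|u\|^2)$$
with its upper bound $\|\lambda+u-v\|^2$. □

The next lemma expresses the index of $H$ in terms of the variable $h$ alone, and relates it to the Hessian of a penalty function.

**Lemma 2.2.** *Let $A$ be linear and $B$ symmetric bilinear, both from $X$ to $Y$.*

(i) *Let $\lambda\in Y$, $W\ge0$, $S=\operatorname{im}W$, and*
$$g(h)=\langle\lambda,B[h,h]\rangle+\langle(W^\dagger-I)Ah,Ah\rangle . \tag{7}$$
*Then $\operatorname{ind}H_{A,B,\lambda,W}=\dim(\operatorname{im}A+S)+\operatorname{ind}\big(g|_{A^{-1}(S)}\big)$.*

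(ii) *Let $q\in Q$, and let $\lambda\in N_Q(q)$ be a unit vector with $A^*\lambda=0$. Suppose that $\operatorname{ind}H_{A,B,\lambda,W}\ge l+k$ for all $W\in\partial_B\pi(q+\lambda)$. Then, for every $\rho>0$ and $V\in\partial_B\pi(q+\rho\lambda)$, the form*
$$h\mapsto\langle\lambda,B[h,h]\rangle+\rho^{-1}\langle(I-V)Ah,Ah\rangle \tag{8}$$
*has index at least $k+1$.*

*Proof.* (i) Let $\Pi$ be the orthogonal projector onto $S^\perp$, and put $w=\Pi Ah$. Choose a linear $R\colon Y\to X$ that is a right inverse of $\Pi A$ on $\operatorname{im}\Pi A$. Then $h-Rw\in A^{-1}(S)$, and there is a linear $U\colon X\to S^\perp$ such that
$$g(h)=g(h-Rw)+2\langle Uh,w\rangle . \tag{9}$$
Write $u=u_1+u_2$ with $u_1\in S$ and $u_2\in S^\perp$. Then
$$H_{A,B,\lambda,W}(h,u)=g(h-Rw)+2\langle u_2+Uh,w\rangle-\langle W(u_1-W^\dagger Ah),\,u_1-W^\dagger Ah\rangle .$$
The vectors $h-Rw$, $w$, $u_2+Uh$, and $u_1-W^\dagger Ah$ are independent linear coordinates on $X\times Y$. The three terms have indices $\operatorname{ind}(g|_{A^{-1}(S)})$, $\operatorname{rank}\Pi A$, and $\dim S$. Adding them proves (i).

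(ii) Take $W=V(V+\rho^{-1}(I-V))^{-1}$, which lies in $\partial_B\pi(q+\lambda)$ by Lemma 2.1. Put $M=I+\rho^{-1}(I-V)$. On an eigenvector of $V$ with eigenvalue $v\in[0,1]$, the operator $WM$ acts as multiplication by
$$\frac{v+\rho^{-1}v(1-v)}{v+\rho^{-1}(1-v)}\le1 .$$
Hence $MWM\le M$. Since $W\lambda=0$ and $A^*\lambda=0$, for all $h\in X$ and $\alpha\in\mathbf R$ we get
$$H_{A,B,\lambda,W}(h,MAh+\alpha\lambda)\ge\langle\lambda,B[h,h]\rangle+\langle(M-I)Ah,Ah\rangle .$$
The right-hand side is (8). The pairs $(h,MAh+\alpha\lambda)$ form a subspace of codimension $l-1$ in $X\times Y$. This subspace therefore contains a $(k+1)$-dimensional subspace on which $H_{A,B,\lambda,W}$ is negative definite. The displayed inequality shows that the latter projects injectively into $X$, and that (8) is negative definite on its image. □

We next need Morse theory for a penalty function whose gradient is only locally Lipschitz. The use of a generic linear perturbation is classical; for functions that are twice differentiable almost everywhere it underlies Jensen's lemma [11, Lemma A.3].

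A pair of spaces $(\Omega,\Omega^0)$ is *$k$-connected* if, for $0\le j\le k$, every continuous mapping of a closed $j$-ball into $\Omega$ that takes the boundary into $\Omega^0$ is homotopic, through such mappings, to a mapping into $\Omega^0$ [14, §4.1].

**Lemma 2.3.** *Let $O\subset\mathbf R^N$ be open, and denote the last coordinate of $z\in\mathbf R^N$ by $s$. Let $f_0\colon O\to\mathbf R$ and $\Gamma\colon O\to Y$ be of class $C^2$, let $\mu>0$, and put*
$$f=f_0+\tfrac\mu2\operatorname{dist}^2(\Gamma(\cdot),Q).$$
*Suppose that $C=\{z\in O\mid s\ge0,\ f(z)\le2\}$ is compact and that $\partial f/\partial s=1$ wherever $s\le1/4$. Suppose also that at each critical point $z\in C$ of $f$, with $p=\Gamma(z)$, the form*
$$\zeta\mapsto f_0''(z)[\zeta,\zeta]+\mu\langle p-\pi(p),\Gamma''(z)[\zeta,\zeta]\rangle+\mu\langle(I-V)\Gamma'(z)\zeta,\Gamma'(z)\zeta\rangle \tag{10}$$
*has index at least $k+1$ for every $V\in\partial_B\pi(p)$.*

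*Then the sets $\Omega=\{z\in O\mid s>0,\ f(z)<2\}$ and $\Omega^0=\{z\in\Omega\mid s<1/4\}$ form a $k$-connected pair.*

*Proof.* Let $\varphi$ map a $j$-ball into $\Omega$ and its boundary into $\Omega^0$, where $j\le k$. Both sets are open, so we may assume that $\varphi$ is Lipschitz. Choose $\gamma>0$ with $f\circ\varphi<2-3\gamma$.

For $b\in Y$, let $f_b$ be obtained from $f$ by replacing $\Gamma$ with $\Gamma+b$. Let $N_b$ be the set of $z\in O$ such that $\pi$ is not differentiable at $\Gamma(z)+b$. The gradient $\nabla f_b$ is locally Lipschitz. Outside $N_b$ it is differentiable, and the Hessian is (10) with $p=\Gamma(z)+b$ and $V=\pi'(p)$.

By the theorems of Rademacher and Fubini, $N_b$ is null for almost every $b$. For such $b$, the area formula [13] shows that $\nabla f_b$ maps $N_b\cup\{\det\nabla^2f_b=0\}$ onto a null set. Thus there are arbitrarily small $b$ and $w\in\mathbf R^N$ such that every critical point of
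$$\tilde f=f_b-\langle w,\cdot\rangle$$
lies outside $N_b$ and has a nonsingular Hessian. These points are isolated, so only finitely many lie in $C$. Denote them by $z_i$, and their Hessians by $G_i$.

If $b$ and $w$ are small enough, then $|\tilde f-f|<\gamma$ on $C$, and $\partial\tilde f/\partial s>1/2$ on $C\cap\{s\le1/4\}$. Moreover, each $G_i$ then has index at least $k+1$. Otherwise, letting $(b,w)\to0$, we could extract a sequence of Hessians of index at most $k$ converging to a form (10) at a critical point of $f$ in $C$. This is impossible, since having index at least $k+1$ is an open condition.

In a punctured neighborhood of $z_i$ we have $\langle\nabla\tilde f(z),G_i(z-z_i)\rangle>0$. Using cutoff functions, we obtain a locally Lipschitz vector field $P$ such that

- $P(z)=G_i(z-z_i)$ near $z_i$;
- $P=\nabla\tilde f$ where $s\le1/4$;
- $\langle P,\nabla\tilde f\rangle>0$ on $C$, except at the points $z_i$.

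Consider a solution of $\dot z=-P(z)$ starting at a point with $s>1/8$ and $f<2-2\gamma$. Since $\tilde f$ does not increase, the solution stays in $\Omega$ as long as $s\ge1/8$. By compactness of $C$, it either reaches $\{s=1/8\}$ in finite time or converges to some $z_i$. In the second case it eventually lies in $z_i+E_i$, where $E_i$ is the positive spectral subspace of $G_i$, and $\dim E_i\le N-k-1$. The flow is locally Lipschitz. Hence the set $Z$ of starting points of the second kind is covered by countably many Lipschitz images of subsets of $\mathbf R^{N-k-1}$. It is empty if $N\le k$.

The set $Z-\operatorname{im}\varphi$ is therefore null in $\mathbf R^N$. After an arbitrarily small translation, $\varphi$ misses $Z$ and satisfies $f\circ\varphi<2-2\gamma$. Now leave the points with $s\le1/8$ fixed, and move every other point of the image along the flow until it reaches $\{s=1/8\}$. Since $\dot s<-1/2$ where $s\le1/4$, the stopping time is continuous, and points of $\Omega^0$ remain in $\Omega^0$. This gives the required homotopy. □

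The last lemma is a known selection principle in the tradition of Michael [17]. We include the nerve argument, which follows Uspenskij [22]. For $k=0$, the connectedness assumption means only that the sets are nonempty.

**Lemma 2.4.** *Let $T$ be a metric space with $\dim T\le k$, and let $\Phi(t)$, $t\in T$, be nonempty $(k-1)$-connected subsets of a topological space. Suppose that each compact subset of $\Phi(t)$ is contained in $\Phi(t')$ for all $t'$ near $t$. Then $\Phi$ has a continuous selection.*

*Proof.* For $j=0,\dots,k$ we construct a locally finite open cover of $T$ and a continuous mapping $g$ on the $j$-skeleton of its nerve, with the following property: $g(\Delta)\subset\Phi(t)$ whenever $t$ belongs to all the vertices of a simplex $\Delta$ of this skeleton. For $j=0$, use the hypothesis for one-point sets and paracompactness.

Suppose that a cover $\mathcal U$ and a mapping $g$ are given for some $j<k$. Choose closed sets $C_U\subset U$, $U\in\mathcal U$, that cover $T$. Let $\Delta_t$ be the simplex spanned by those $U$ for which $t\in C_U$. As $\Phi(t)$ is $j$-connected, $g$ extends from the $j$-skeleton of $\Delta_t$ to a mapping $g_t$ of its $(j+1)$-skeleton into $\Phi(t)$. Choose an open neighborhood $O_t$ of $t$ such that $\Delta_{t'}\subset\Delta_t$ and $\operatorname{im}g_t\subset\Phi(t')$ for all $t'\in O_t$.

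Let $\mathcal V$ be a locally finite open star refinement of $\{O_t\}$. For each $V\in\mathcal V$, choose a point $t_V\in V$ and a vertex $r(V)$ of $\Delta_{t_V}$. The vertices of any simplex of the nerve of $\mathcal V$ lie in a single set $O_t$, so $r$ maps that simplex simplicially into $\Delta_t$. On each simplex of dimension at most $j+1$, choose such a $t$ and use the mapping $g_t\circ r$. These mappings agree with $g\circ r$ on the $j$-skeleton, so they fit together. This completes the induction.

Finally, shrink the cover obtained for $j=k$ so that no point lies in more than $k+1$ of its sets. A subordinate partition of unity maps $T$ into the $k$-skeleton of the nerve, and composition with $g$ gives a selection. □

## 3. Basic stability theorem: Residuals along a given direction

We first treat data for which the size $\tau$ of the residual is a given continuous function. The argument $t\in T$ is often omitted below.

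**Theorem 3.1.** *Let (H) hold, and let $\iota(\bar y)\ge k$. Then there exist a neighborhood $\mathcal U$ of $\bar\sigma$ and positive numbers $\varepsilon,r_0,\tau_0,c_0$ with the following property.*

*Let $T$ be a metric space with $\dim T\le k$. Let $\sigma\colon T\to\mathcal U$, $x\colon T\to\mathbf B_{r_0}(\bar x)$, and $\tau\colon T\to(0,\tau_0]$ be continuous and satisfy*
$$\operatorname{dist}(F(\sigma,x)+\tau\bar y,Q)\le\varepsilon\tau/2 . \tag{11}$$
*Then there is a continuous $\chi\colon T\to X$ such that $\chi\in D(\sigma)$ and $\|\chi-x\|\le c_0\tau^{1/2}$ on $T$.*

*Proof.* **Step 1: reduction to a finite-dimensional subspace.** The pairs $(\lambda,W)$ appearing in (3) form a compact set. For each of them, $H_{\bar A,\bar B,\lambda,W}$ is negative definite on a subspace of dimension $l+k$, and the same subspace serves for all nearby pairs. Hence there is a finite-dimensional subspace $X_0\subset X$ such that all these forms have index at least $l+k$ on $X_0\times Y$. Enlarge it so that $\bar A(X_0)=\operatorname{im}\bar A$, and give it a Euclidean norm $|\cdot|\ge\|\cdot\|$.

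There is $\varepsilon>0$ with the following property.

**(P)** Let $A$ and $B$, defined on $X_0$, be within $\varepsilon$ of the restrictions of $\bar A$ and $\bar B$. Let $q\in Q\cap\mathbf B_\varepsilon(\bar q)$, and let $\lambda\in N_Q(q)$ be a unit vector with $A^*\lambda=0$ and $\langle\lambda,\bar y\rangle\le\varepsilon$. Then $\operatorname{ind}H_{A,B,\lambda,W}\ge l+k$ for all $W\in\partial_B\pi(q+\lambda)$.

Indeed, counterexamples with $\varepsilon\to0$ would have a cluster point $(\lambda,W)$. The vector $\lambda$ is orthogonal to $\bar A(X_0)=\operatorname{im}\bar A$, so $\lambda\in\Lambda(\bar y)$, and $W\in\partial_B\pi(\bar q+\lambda)$. The limit form has index at least $l+k$ on $X_0\times Y$. So do all nearby forms, a contradiction.

Choose $\mathcal U$ and $r_0\in(0,1]$ so that (H) holds on $\mathcal U\times\mathbf B_{3r_0}(\bar x)$, and so that $F$, $F_x$, $F_{xx}$ are within $\varepsilon/2$ of $\bar q$, $\bar A$, $\bar B$ on this set. Put
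$$a=\frac{\varepsilon}{4(\|\bar y\|+\varepsilon)},\qquad\tau_0=\frac{ar_0^2}{25},\qquad c_0=\frac5{\sqrt a}.$$

**Step 2: halving the residual.** Let $\eta>0$. Let $\sigma$, $x$, $\tau$, $e$ be continuous mappings of $T$ into $\mathcal U$, $\mathbf B_{2r_0}(\bar x)$, $(0,\tau_0]$, $\mathbf B_\varepsilon(\bar y)$, respectively, such that $F(\sigma,x)+\tau e\in Q$. We claim that there is a continuous $h\colon T\to X_0$ with
$$|h|^2\le2\tau/a,\qquad\operatorname{dist}\big(F(\sigma,x+h)+\tfrac12\tau e,\,Q\big)\le\eta\tau . \tag{12}$$

Fix a smooth convex function $\vartheta$ with $\vartheta(s)=1/2$ for $s\le1/4$ and $\vartheta(s)=s$ for $s\ge3/4$. Then $0\le\vartheta'\le1$. For each $t\in T$, put $\mu=4/(\eta\tau)^2$, and define on $O=\{h\in X_0\mid|h|<r_0\}\times\mathbf R$
$$\Gamma(h,s)=F(\sigma,x+h)+\tau\vartheta(s)e,\qquad f(h,s)=s+\frac a\tau|h|^2+\frac\mu2\operatorname{dist}^2(\Gamma(h,s),Q).$$

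We check the hypotheses of Lemma 2.3. The set $C$ is compact because $2\tau/a<r_0^2$, and $\partial f/\partial s=1$ for $s\le1/4$. Let $(h,s)\in C$ be a critical point, and put $p=\Gamma(h,s)$ and $q=\pi(p)$. The equation $\partial f/\partial s=0$ forces $p\ne q$. Write $p-q=\rho\lambda$ with $\rho>0$ and $\|\lambda\|=1$. With the derivatives of $F$ evaluated at $(\sigma,x+h)$, stationarity reads
$$\mu\rho\tau\vartheta'(s)\langle\lambda,e\rangle=-1,\qquad\frac{2a}\tau\langle h,\xi\rangle+\mu\rho\langle\lambda,F_x\xi\rangle=0\quad\forall\,\xi\in X_0 . \tag{13}$$
In particular, $\langle\lambda,e\rangle<0$, and hence $\langle\lambda,\bar y\rangle<\varepsilon$. Define on $X_0$
$$A\xi=F_x\xi-2a\vartheta'(s)\langle h,\xi\rangle e,\qquad B[\xi,\xi]=F_{xx}[\xi,\xi]-2a\vartheta'(s)|\xi|^2e .$$
By (13), $A^*\lambda=0$. Since $2a\|e\|\le\varepsilon/2$, the mappings $A$ and $B$ are within $\varepsilon$ of the restrictions of $\bar A$ and $\bar B$. Also,
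$$\|q-\bar q\|\le\|p-\bar q\|\le\varepsilon/2+2\tau\|e\|\le\varepsilon .$$
Thus (P) applies.

For $\zeta=(\xi,\dot s)$ with $\dot s=-2a\langle h,\xi\rangle/\tau$, we have $\Gamma'(h,s)\zeta=A\xi$. By the first equation in (13), the value of the form (10) at $\zeta$ is
$$\mu\rho\Big(\langle\lambda,B[\xi,\xi]\rangle+\rho^{-1}\langle(I-V)A\xi,A\xi\rangle+\tau\vartheta''(s)\langle\lambda,e\rangle\dot s^2\Big).$$
The last term is nonpositive because $\vartheta$ is convex. By (P) and Lemma 2.2(ii), applied on $X_0$, the form (10) has index at least $k+1$.

Lemma 2.3 now gives a $k$-connected pair $(\Omega_t,\Omega_t^0)$ for every $t$. The point $z_*=(0,1)$ belongs to every $\Omega_t$, since $f(z_*)=1$. Let
$$\Phi(t)\subset C([0,1],X_0\times\mathbf R)$$
be the set of paths in $\Omega_t$ that start at $z_*$ and end in $\Omega_t^0$. This is the homotopy fiber of the inclusion $\Omega_t^0\subset\Omega_t$. It is nonempty and $(k-1)$-connected, because its homotopy sets are those of the pair shifted by one [14, §4.3].

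The paths in a compact subset of $\Phi(t)$ fill a compact subset of $\Omega_t$. As $f$ is jointly continuous in $(t,h,s)$, these paths belong to $\Phi(t')$ for all $t'$ near $t$. By Lemma 2.4, $\Phi$ has a continuous selection. The endpoint $(h(t),s(t))$ of the selected path satisfies $0<s<1/4$ and $f<2$. This proves (12).

**Step 3: iteration.** Put $x^0=x$ and $\tau^j=2^{-j}\tau$. By (11), the continuous function
$$e^0=\big(\pi(F(\sigma,x)+\tau\bar y)-F(\sigma,x)\big)/\tau$$
takes values in $\mathbf B_{\varepsilon/2}(\bar y)$, and $F(\sigma,x^0)+\tau^0e^0\in Q$. Given $x^j$ and $e^j$, apply Step 2 to $(\sigma,x^j,\tau^j,e^j)$ with $\eta=2^{-j-3}\varepsilon$. With the resulting $h^j$, set
$$x^{j+1}=x^j+h^j,\qquad e^{j+1}=\frac{\pi\big(F(\sigma,x^{j+1})+\tau^{j+1}e^j\big)-F(\sigma,x^{j+1})}{\tau^{j+1}} .$$
Then $F(\sigma,x^{j+1})+\tau^{j+1}e^{j+1}\in Q$. By (12),
$$\|e^{j+1}-e^j\|\le2^{-j-2}\varepsilon,\qquad\sum_{i\le j}\|h^i\|\le\sum_{i\ge0}(2^{1-i}\tau/a)^{1/2}\le c_0\tau^{1/2}\le r_0 .$$
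So the iterates remain in $\mathbf B_\varepsilon(\bar y)$ and $\mathbf B_{2r_0}(\bar x)$, and the construction continues indefinitely. The sequence $x^j$ converges uniformly to a continuous $\chi$ with $\|\chi-x\|\le c_0\tau^{1/2}$. Since $Q$ is closed, $F(\sigma,\chi)\in Q$. □

## 4. Second-order directional stability theorem

We now pass to inclusion (4) and to the quantity $\mathcal R$ defined in (5).

**Theorem 4.1.** *Let (H) hold, and let $\iota(\bar y)\ge k\ge0$. Then there exist $c>0$, $\delta>0$, and a neighborhood $\mathcal O$ of $(\bar\sigma,\bar x)$ such that the following assertions hold.*

(i) *For all $(\sigma,x)\in\mathcal O$ satisfying (4),*
$$c^{-1}\mathcal R(\sigma,x)\le\operatorname{dist}(x,D(\sigma))\le c\,\mathcal R(\sigma,x)\le c\operatorname{dist}(F(\sigma,x),Q)^{1/2}. \tag{14}$$

(ii) *Let $T$ be a metric space with $\dim T\le k$, and let $(\sigma(\cdot),x(\cdot))\colon T\to\mathcal O$ be a continuous mapping whose values satisfy (4). Then there is a continuous $\chi\colon T\to X$ such that*
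$$\chi(t)\in D(\sigma(t)),\qquad\|\chi(t)-x(t)\|\le c\,\mathcal R(\sigma(t),x(t))\qquad\forall\,t\in T. \tag{15}$$

*Proof.* Take the neighborhood and constants from the proof of Theorem 3.1. Let $L$ bound $\frac12\|F_{xx}\|$ on $\mathcal U\times\mathbf B_{3r_0}(\bar x)$. Put $\delta=\varepsilon/4$ and fix $M>2(1+L)/\delta$.

Taking $\xi=0$ in (5) gives the last inequality in (14). It also shows that, locally, the infimum can be restricted to a bounded set of vectors $\xi$. Consequently, $\mathcal R$ is continuous. It vanishes exactly where $F(\sigma,x)\in Q$. Put $r=2\mathcal R$, and choose $\mathcal O$ so that on this set
$$\sigma\in\mathcal U,\qquad\|x-\bar x\|+r\le r_0,\qquad Mr^2\le\tau_0 .$$

We prove (ii) first. The open set $T_0=\{t\in T\mid r>0\}$ has dimension at most $k$. For $t\in T_0$, consider the following conditions on $(\xi,\tau)\in X\times\mathbf R$, with $F$ and $F_x$ evaluated at $(\sigma(t),x(t))$:
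$$\|\xi\|<r,\qquad0<\tau<Mr^2,\qquad\operatorname{dist}(F+F_x\xi+\tau\bar y,Q)+L\|\xi\|^2<2\delta\tau . \tag{16}$$

These conditions are consistent. By (4), there is $\tau_1>0$ with $\operatorname{dist}(F+\tau_1\bar y,Q)\le\delta\tau_1$. If $\tau_1<Mr^2$, take $(\xi,\tau)=(0,\tau_1)$. Otherwise, use (5) to choose $\xi_1$ with $\|\xi_1\|<r$ and $\operatorname{dist}(F+F_x\xi_1,Q)<r^2$. Put
$$\theta=\frac{Mr^2}{2\tau_1}\le\frac12,\qquad\xi=(1-\theta)\xi_1,\qquad\tau=\theta\tau_1=\frac{Mr^2}2 .$$
By convexity of the distance function, the left-hand side of the last inequality in (16) is at most $\delta\tau+(1+L)r^2$, which is less than $2\delta\tau$.

The solutions of (16) form a convex set, and each of them remains a solution for nearby $t$. A partition of unity therefore gives a continuous solution $(\xi(t),\tau(t))$ on $T_0$. By Taylor's formula,
$$\operatorname{dist}(F(\sigma,x+\xi)+\tau\bar y,Q)<2\delta\tau=\varepsilon\tau/2 .$$
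Theorem 3.1, applied to $(\sigma,x+\xi,\tau)$, gives a continuous $\chi$ on $T_0$ with $\chi\in D(\sigma)$ and
$$\|\chi-x\|\le(1+c_0\sqrt M)\,r .$$
Set $\chi=x$ outside $T_0$. The last estimate shows that this extension is continuous, and (15) follows.

Taking $T$ to be a point gives the middle inequality in (14). Shrink $\mathcal O$ so that $\operatorname{dist}(x,D(\sigma))<r_0$ whenever (4) holds. If $x+\xi\in D(\sigma)$ and $\|\xi\|\le r_0$, then $\operatorname{dist}(F+F_x\xi,Q)\le L\|\xi\|^2$. Hence $\mathcal R\le(1+\sqrt L)\|\xi\|$, which proves the first inequality in (14). □

By (14) and (15), the point $\chi(t)$ is a nearest feasible point to $x(t)$ up to the factor $c^2$.

**Remark 4.1.** For mappings satisfying (H), Theorem 4.1 contains the estimate (2). Assume (1), so that $\iota(\bar y)=+\infty$. For small $\delta$, some simplex with vertices $\bar q+\bar A\xi^i-q^i$, where $q^i\in Q$, contains $\mathbf B_{2\delta}(\bar y)$. For $(\sigma,x,q)$ near $(\bar\sigma,\bar x,\bar q)$, the simplex with vertices $q+F_x\xi^i-q^i$ then contains $\mathbf B_\delta(\bar y)$.

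If $q\in Q$ and $q-F\in K_\delta$, write $q-F=\tau e$ with $e\in\mathbf B_\delta(\bar y)$ and $0\le\tau=O(\|F-q\|)$. Then $e=q+F_x\xi-q'$ with $\xi$ bounded and $q'\in Q$. It follows that
$$F+\tau F_x\xi=(1-\tau)q+\tau q'\in Q ,$$
and so $\mathcal R(\sigma,x)=O(\|F(\sigma,x)-q\|)$.

## 5. Directional $k$-stability and necessity of the index condition

A particular parametrization may avoid the perturbations that destroy stability. To state a converse, we therefore use all perturbations of degree at most two. Let $\hat\Sigma$ be the normed space of triples $\sigma=(\sigma_0,\sigma_1,\sigma_2)$, where $\sigma_0\in Y$, $\sigma_1$ is linear, and $\sigma_2$ is symmetric bilinear. Put
$$\hat F(\sigma,\bar x+h)=F(\bar\sigma,\bar x+h)+\sigma_0+\sigma_1h+\tfrac12\sigma_2[h,h],$$
with base parameter value $0$.

**Definition 5.1.** The mapping $F(\bar\sigma,\cdot)$ is *$k$-stable* at $\bar x$ with respect to $Q$ in the direction $\bar y$ if there exist $c>0$, $\delta>0$, and a neighborhood $\mathcal O$ of $(0,\bar x)$ in $\hat\Sigma\times X$ with the following property. For every continuous mapping $(\sigma,x)$ of a closed ball in $\mathbf R^k$ into $\mathcal O$ with $\hat F(\sigma,x)\in Q-K_\delta$, there is a continuous $\chi$ on this ball such that
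$$\hat F(\sigma,\chi)\in Q,\qquad\|\chi-x\|\le c\operatorname{dist}(\hat F(\sigma,x),Q)^{1/2}. \tag{17}$$

For $k=0$ this is directional metric regularity of order $1/2$, uniform under small quadratic perturbations.

**Theorem 5.1.** *Let (H) hold. Then $F(\bar\sigma,\cdot)$ is $k$-stable at $\bar x$ with respect to $Q$ in the direction $\bar y$ if and only if $\iota(\bar y)\ge k$.*

*If $X$ is an inner product space, the condition $\iota(\bar y)\ge k$ remains necessary when the bound in (17) is replaced by $\omega(\operatorname{dist}(\hat F(\sigma,x),Q))$, where $\omega$ is any nondecreasing function with $\omega(0+)=0$.*

*Proof.* The family $\hat F$ satisfies (H) and has the same index as $F$. Sufficiency thus follows from Theorem 4.1.

For necessity, suppose that the stability property holds with some $\delta$ and $\mathcal O$, but that
$$\operatorname{ind}H_{\bar A,\bar B,\lambda,W}\le l+k-1$$
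for some $\lambda\in\Lambda(\bar y)$ and $W\in\partial_B\pi(\bar q+\lambda)$.

We use the following fact twice. If a continuous quadratic form $g$ has index at most $j$ on a subspace, then adding the squares of $j$ suitable continuous linear functionals makes it nonnegative there. One takes the functionals $g[h_i,\cdot]$, where the $h_i$ form a $(-g)$-orthonormal basis of a maximal negative subspace, and adds zero functionals if necessary.

**Step 1: perturbation of the derivatives.** Put $S=\operatorname{im}W$ and $m=\operatorname{codim}(\operatorname{im}\bar A+S)$. The vector $\lambda$ is orthogonal to $\operatorname{im}\bar A+S$, so the subspace
$$Y_0=(\operatorname{im}\bar A+S+\mathbf R\lambda)^\perp$$
has dimension $m-1$. By Lemma 2.2(i), the form (7) for $(\bar A,\bar B)$ has index at most $m-1+k$ on $\bar A^{-1}(S)$. Use $m-1$ of the corresponding functionals as the coordinates of a linear mapping $C\colon X\to Y_0$. The form then has index at most $k$ on $\bar A^{-1}(S)\cap\ker C$.

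Let $A'=\bar A+\alpha C$ with small $\alpha>0$. Then $A'^*\lambda=0$. Moreover, $(A')^{-1}(S)=\bar A^{-1}(S)\cap\ker C$, and $A'=\bar A$ on this subspace. Let $g$ now be the form (7) for $(A',\bar B)$, and take $\Pi,R,U,w$ as in (9). The form $h\mapsto g(h-Rw)$ has index at most $k$ on $X$.

For small $\beta>0$, put
$$B'[h,h]=\bar B[h,h]+\beta\big(\|Uh\|^2+\|A'h\|^2\big)\lambda .$$
Choose $\gamma>0$ so small that $(W+\gamma I)^{-1}\ge W^\dagger+\beta^{-1}\Pi-\beta I$, and let $\Theta=(W+\gamma I)^{-1}-I$. By (9),
$$\tilde g(h):=\langle\lambda,B'[h,h]\rangle+\langle\Theta A'h,A'h\rangle\ge g(h)+\beta\|Uh\|^2+\beta^{-1}\|w\|^2\ge g(h-Rw).$$
Thus $\operatorname{ind}\tilde g\le k$, and there is a linear $E\colon X\to\mathbf R^k$ with
$$\tilde g(h)+2\|Eh\|^2\ge0\qquad\forall\,h\in X. \tag{18}$$
If $X$ is an inner product space, we also add $\beta\|h\|^2\lambda$ to $B'[h,h]$. Then (18) holds with $\beta\|h\|^2$ on the right. Choosing first $\alpha$ and then $\beta$, we can make $(A',B')$ as close to $(\bar A,\bar B)$ as we wish.

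**Step 2: passage to a point where $\pi$ is differentiable.** By the definition of $\partial_B\pi$ and Lemma 2.1(ii), there are $q_j\to\bar q$ in $Q$ and unit vectors $\lambda_j\in N_Q(q_j)$ with $\lambda_j\to\lambda$, such that $W_j=\pi'(q_j+\lambda_j)$ exists and tends to $W$. Put $\Theta_j=(W_j+\gamma I)^{-1}-I$.

For $u=(W_j+\gamma I)^{-1}v$, the right-hand side of (6) equals $-\langle\Theta_jv,v\rangle-\gamma\|u\|^2+o(\|u\|^2)$. Therefore
$$2\langle\lambda_j,v\rangle+\langle\Theta_jv,v\rangle\le0\quad\text{for all sufficiently small }v\in Q-q_j . \tag{19}$$

Let $P_j$ be the orthogonal projector onto $\lambda_j^\perp$, and set
$$A_j=P_jA',\qquad B_j[h,h]=P_jB'[h,h]+\big(\tilde g(h)-\langle\Theta_jA_jh,A_jh\rangle\big)\lambda_j .$$
Then $A_j\to A'$ and $B_j\to B'$ in norm, and
$$A_j^*\lambda_j=0,\qquad\langle\lambda_j,B_j[h,h]\rangle+\langle\Theta_jA_jh,A_jh\rangle=\tilde g(h). \tag{20}$$
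Put $y=\bar y-\delta\lambda\in K_\delta$. With $\alpha$ and $\beta$ small enough, fix $j$ so large that $\langle\lambda_j,y\rangle\le-\delta/2$ and the point $\big((q_j-\bar q,A_j-\bar A,B_j-\bar B),\bar x\big)$ is interior to $\mathcal O$.

**Step 3: a family without a continuous solution.** For $t>0$ and $z\in\mathbf R^k$, let $\sigma_t(z)\in\hat\Sigma$ be the parameter for which
$$\hat F(\sigma_t(z),\bar x+h)=q_j-ty+A_jh+\langle z,Eh\rangle\lambda_j+\tfrac12B_j[h,h]+o(\|h\|^2).$$
The remainder is the Taylor remainder of $F(\bar\sigma,\cdot)$, so it does not depend on $t$ or $z$. Let $z$ range over a fixed, sufficiently small closed ball centered at $0$. For all small $t$, we have $(\sigma_t(z),\bar x)\in\mathcal O$ and
$$\hat F(\sigma_t(z),\bar x)=q_j-ty\in Q-K_\delta .$$
The assumed stability gives solutions $\bar x+h_t(z)$ that are continuous in $z$, with $h_t\to0$ uniformly as $t\to0$.

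For small $t$, the mapping $Eh_t$ takes the ball into itself. By Brouwer's theorem, there is $z$ with $z=Eh$, where $h=h_t(z)$. The vector $v=\hat F(\sigma_t(z),\bar x+h)-q_j$ belongs to $Q-q_j$ and equals $A_jh+O(t+\|h\|^2)$. Substituting it in (19) and using (20), we obtain
$$0\ge\delta t+\tilde g(h)+2\|Eh\|^2-o(t+\|h\|^2). \tag{21}$$
Under (17) we have $\|h\|^2=O(t)$, so (21) contradicts (18) for small $t$.

In an inner product space, (21) gives $0\ge\delta t+\beta\|h\|^2-o(t+\|h\|^2)$. This is a contradiction whatever the rate at which $h$ tends to zero. □

## 6. Applications: The case of cone reducible sets

Suppose that $Q$ is $C^2$-cone reducible at $\bar q$. This means that near $\bar q$ it coincides with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone in a Euclidean space, $\Xi$ is of class $C^2$, $\Xi(\bar q)=0$, and $\Xi'(\bar q)$ is surjective. Polyhedral sets and the cone of positive semidefinite matrices have this property; see Bonnans and Shapiro [10, §3.4.4]. For such sets, the projection can be eliminated from (3).

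**Proposition 6.1.** *Let (H) hold, let $Q$ be $C^2$-cone reducible at $\bar q$, and put $\Psi=\Xi\circ F(\bar\sigma,\cdot)$. Then*
$$\iota(\bar y)=\inf_\nu\ \operatorname{ind}\Big(\langle\nu,\Psi''(\bar x)[\cdot,\cdot]\rangle\big|_{\ker\Psi'(\bar x)}\Big)-\operatorname{codim}\operatorname{im}\Psi'(\bar x),$$
*where $\nu$ ranges over the nonzero elements of the polar cone $C^\circ$ with $\Psi'(\bar x)^*\nu=0$ and $\langle\nu,\Xi'(\bar q)\bar y\rangle\le0$.*

*Proof.* For $q\in Q$ near $\bar q$, we have $N_Q(q)=\Xi'(q)^*N_C(\Xi(q))$. Let $\lambda=\Xi'(q)^*\nu$ be a normal at $q$. Let $\kappa$ be the symmetric operator on $S_q=\ker\Xi'(q)$ that represents the form $\langle\nu,\Xi''(q)[v,v]\rangle$.

Each $v\in S_q$ is the initial velocity of a $C^2$ curve $q(t)$ through $q$ on which $\Xi$ is constant. This curve lies in $Q$, and
$$2\langle\lambda,q(t)-q\rangle=-t^2\langle\kappa v,v\rangle+o(t^2).$$
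In particular, $\kappa\ge0$. Define $W_{q,\lambda}$ to be $(I+\kappa)^{-1}$ on $S_q$ and zero on $S_q^\perp$. It depends continuously on $(q,\lambda)$.

If $W=\pi'(q+\lambda)$ exists, apply (6) to $q(t)-q$ and $tu$, divide by $t^2$, and let $t\to0$. This gives
$$\langle Wu,u\rangle\ge2\langle u,v\rangle-\langle(I+\kappa)v,v\rangle\qquad\forall\,v\in S_q .$$
Maximizing over $v$ yields $W\ge W_{q,\lambda}$. In the limit, $W\ge W_{\bar q,\lambda}$ for all $\lambda\in N_Q(\bar q)$ and $W\in\partial_B\pi(\bar q+\lambda)$.

We next show that $W_{\bar q,\lambda}\in\partial_B\pi(\bar q+\lambda)$. Since $C$ is pointed, $\operatorname{int}C^\circ$ is dense in $C^\circ$, so it suffices to treat $\nu\in\operatorname{int}C^\circ$. Consider the mapping
$$(q,\nu')\mapsto q+\Xi'(q)^*\nu'$$
on $\Xi^{-1}(0)\times\operatorname{int}C^\circ$. The $S_{\bar q}$-component of its derivative at $(\bar q,\nu)$ in a direction $(v,\dot\nu)$ is $(I+\kappa)v$. Hence it is a local diffeomorphism. Its composition with $\pi$ is $(q,\nu')\mapsto q$, and therefore $\pi'(\bar q+\lambda)=W_{\bar q,\lambda}$.

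The index of $H_{\bar A,\bar B,\lambda,W}$ is nondecreasing in $W$. So the infimum over $W$ in (3) is attained at $W_{\bar q,\lambda}$. Lemma 2.2(i) and the chain rule give the stated formula. □

For a system of equations and inequalities, $\Psi$ consists of the equality constraints and the active inequality constraints. The condition $\iota(\bar y)\ge k$ then says that each relevant combination of their Hessians has index at least $m+k$ on the common kernel of their gradients, where $m$ is the rank deficiency of these gradients.

**Example 6.1.** Let $X$ be the space of $n\times p$ matrices, $Y$ the space of symmetric $p\times p$ matrices, and $Q=\{0\}$. Let $F(\bar\sigma,x)=x^\top x$ and $\bar x=0$. Condition (1) fails in every direction. The mapping is not open at $0$, so open mapping theorems do not apply either.

Take $\bar y=I$. A nonzero $\lambda$ with $\operatorname{tr}\lambda\le0$ has at least one negative eigenvalue, and it may have exactly one. Each negative eigenvalue contributes $n$ to the index of $\langle\lambda,h^\top h\rangle$. Thus
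$$\iota(I)=n-p(p+1)/2 .$$
The system is $k$-stable in this direction exactly when $n\ge p(p+1)/2+k$.

**Example 6.2.** Formula (3) also covers sets that are not cone reducible. For $\kappa>0$, let
$$Q=\{y\in\mathbf R^2\mid y_2\le-\tfrac\kappa2\max\{y_1,0\}^2\},\qquad F(\bar\sigma,x)=(x,-x^2/2),\qquad\bar x=0\in\mathbf R .$$
Then $\Lambda(0)=\{(0,1)\}$, and $\partial_B\pi(0,1)$ consists of $\operatorname{diag}(1,0)$ and $\operatorname{diag}((1+\kappa)^{-1},0)$. The corresponding forms (7) are $-h^2$ and $(\kappa-1)h^2$. Hence $\iota(0)=0$ for $\kappa<1$, and $\iota(0)=-1$ for $\kappa\ge1$. The tangent cone to $Q$ at $0$ is the same for all $\kappa$, so stability is decided here by curvature.

## 7. Applications: Implicit functions and feasible arcs

Let $\Sigma$ be a normed space, and let $F$ be twice continuously differentiable in $(\sigma,x)$ near $(\bar\sigma,\bar x)$. For $d\in\Sigma\setminus\{0\}$, put
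$$\bar y=-F_\sigma(\bar\sigma,\bar x)d .$$
The directional regularity condition of sensitivity analysis is equivalent to $\Lambda(\bar y)=\varnothing$ [6, §6]. The index condition can replace it in the following statements.

**Proposition 7.1.** (i) *Suppose that $\Sigma$ is finite dimensional and $\iota(\bar y)\ge\dim\Sigma$. Then, for some $\gamma>0$, there is a continuous solution $\chi(\sigma)\in D(\sigma)$, defined for $\sigma\in\bar\sigma+\operatorname{cone}\mathbf B_\gamma(d)$ near $\bar\sigma$, with*
$$\|\chi(\sigma)-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2}).$$

(ii) *Suppose that $\iota(\bar y)\ge0$, and let $\xi\in X$ satisfy*
$$\bar A\xi\in R_Q(\bar q),\qquad\tfrac12\bar B[\xi,\xi]-\bar y\in\operatorname{cl}\big(R_Q(\bar q)-\operatorname{im}\bar A\big).$$
*Then, for every arc $\sigma(t)=\bar\sigma+td+o(t)$,*
$$\operatorname{dist}\big(\bar x+t^{1/2}\xi,\,D(\sigma(t))\big)=o(t^{1/2})\qquad\text{as }t\to0+ .$$

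*Proof.* Take $c$ and $\delta$ from Theorem 4.1.

(i) If $\gamma<\|d\|$ is small enough, then $\bar q-F(\bar\sigma+td',\bar x)\in t\,\mathbf B_\delta(\bar y)$ for all $d'\in\mathbf B_\gamma(d)$ and all small $t\ge0$. Apply Theorem 4.1(ii) with $T$ the indicated set of parameters and $x(\cdot)\equiv\bar x$.

(ii) Fix $\theta\in(0,1)$. Choose $\eta\in X$ and $v\in R_Q(\bar q)$ with
$$\|\tfrac12\bar B[\xi,\xi]-\bar y+\bar A\eta-v\|\le\delta(1-\theta^2)/2 .$$
Put
$$x(t)=\bar x+\theta t^{1/2}\xi+\theta^2t\eta,\qquad q(t)=\bar q+\theta t^{1/2}\bar A\xi+\theta^2tv .$$
For small $t$, convexity gives $q(t)\in Q$, and Taylor's formula gives
$$q(t)-F(\sigma(t),x(t))\in t(1-\theta^2)\,\mathbf B_\delta(\bar y).$$
By (14),
$$\limsup_{t\to0+}\frac{\operatorname{dist}(\bar x+t^{1/2}\xi,D(\sigma(t)))}{t^{1/2}}\le(1-\theta)\|\xi\|+c\big((1-\theta^2)(\|\bar y\|+\delta)\big)^{1/2}.$$
Letting $\theta\to1$ finishes the proof. □

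The scaling by $\theta$ is taken from the proof of [6, Proposition 7.1(ii)]. For twice continuously differentiable data, assertion (ii) extends that result from directionally regular constraints to all constraints with $\iota(\bar y)\ge0$.
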